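# No-regret bandit learners cannot match UCB on every loss sequence

Claude

*Autonomous unpublished manuscript*

## Abstract

Sani, Neu and Lazaric showed that a bandit learner that observes two arms per round can have sublinear regret while staying within $2\log 2$ of the total loss of UCB on every loss sequence. They asked whether their approach extends to one observation per round. We show that this guarantee fails for every learner, even if the constant is relaxed to $o(T)$. For two arms and real-valued losses we determine the value of the second observation to leading order. Among no-regret learners that use it in at most $m$ of the $T$ rounds, the optimal worst-case regret against UCB is $(T-m)/2+o(T)$. In the same setting, a one-point learner with sublinear regret against UCB has worst-case regret $T-o(T)$ against the best arm. For three arms and one-point feedback, we prove a linear lower bound with losses of $\mathcal O(\log T)$ bits. It holds for a class of benchmarks that includes UCB, MOSS and the greedy rule. All our adversaries are oblivious.

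## 1 Introduction

Suppose that an algorithm performs well in practice but has no worst-case guarantee. Can we add such a guarantee without ever doing noticeably worse than the original? Building on Even-Dar et al. [7], Sani, Neu and Lazaric [13] showed that under full information we always can. Their method, $(\mathcal A,\mathcal B)$-PROD, combines a safe algorithm $\mathcal A$ with a benchmark $\mathcal B$. Its expected loss exceeds that of $\mathcal A$ by $\mathcal O(\sqrt{T\log T})$ and that of $\mathcal B$ by at most a constant. The comparison is with the *actual loss* of $\mathcal B$, which can be far below that of the best fixed decision.

They also applied the method to bandits, with $\mathcal A=$ EXP3 [4] and $\mathcal B=$ UCB [3], by letting the learner observe a second arm in every round. Their main open problem is the extension to one-point feedback.

Later work shows that no fully general extension exists. Constant regret against a fixed arm forces linear regret against another [10], and specially designed benchmarks are hard to follow [1, 8]. On the other hand, constant regret against a fixed distribution of full support is attainable [12]. So is the logarithmic *regret bound* of UCB on i.i.d. data, together with worst-case safety [6, 14], in a line of work started by Bubeck and Slivkins [5]. None of these results decides the question for the pair studied in [13]. UCB is a simple, known, deterministic rule, and a learner designed for it might be expected to match its loss up to a sublinear term.

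We show that this is impossible. With two arms and real-valued losses, UCB beats every one-point no-regret learner by $T/2-o(T)$ on some sequence. This is the largest margin that any sequence of decisions can have over a no-regret learner, so knowing the benchmark does not help. To leading order, each second observation reduces the margin by $1/2$. The two-point assumption of [13] therefore cannot be dropped in even one percent of the rounds.

Our starting point is an observation of Feige, Koren and Tennenholtz [8]: a learner that deviates from a policy loses track of its state. For policies with few states they show that the learner can recover by guessing. The difficulty is to prevent recovery when we are not free to design the policy. We give two constructions. The first uses very fine perturbations to make a single missed observation irreparable. The second uses three arms and logarithmic precision, and ensures that recoveries are short on average.

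## 2 Bandit learning with a benchmark

---
**Parameters**: set of arms $\mathcal S$, number of rounds $T$, budget $m\le T$.

The environment fixes $f_1,\dots,f_T:\mathcal S\to[0,1]$. **For** $t=1,\dots,T$:

1. The learner pulls $x_t\in\mathcal S$, then suffers and observes $f_t(x_t)$.
2. It may observe one more entry of $f_t$, provided it has done so in fewer than $m$ earlier rounds.

---
Figure 1: The protocol. One-point feedback is $m=0$ and two-point feedback is $m=T$.

The protocol is given in Figure 1. The learner $\mathcal C$ may be randomized, knows $T$ and the benchmark $\mathcal B$, and is otherwise unrestricted. Let $b_t$ be the arm that $\mathcal B$ pulls when run alone on the same sequence. We study the worst-case regrets against the best arm and against the benchmark,

$$R^*(\mathcal C)=\sup_f\max_{x\in\mathcal S}\mathbb E\sum_{t=1}^T\big(f_t(x_t)-f_t(x)\big),\qquad R^{\mathcal B}(\mathcal C)=\sup_f\mathbb E\sum_{t=1}^T\big(f_t(x_t)-f_t(b_t)\big).$$

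Both are nonnegative. They also bound the corresponding expected regrets on any prefix of a random loss sequence, since a prefix can be padded with zeros. A learner is *no-regret* if $R^*(\mathcal C)=o(T)$. Throughout, $T$ exceeds a sufficiently large absolute constant.

Let $N_t(i)$ be the number of times the benchmark pulls arm $i$ before round $t$, and let $L_t(i)$ be the total loss of these pulls. UCB pulls each arm once and then minimizes the index

$$J_t(i)=\frac{L_t(i)}{N_t(i)}-\frac{g_t}{\sqrt{N_t(i)}},\qquad g_t=\sqrt{2\log t},$$

with ties going to the smaller label.

We use two published results, for a fixed number of arms. EXP3 has $R^*=\mathcal O(\sqrt T)$ with $m=0$ [4]. (EXP3, UCB)-PROD has $R^*=\mathcal O(\sqrt{T\log T})$ and $R^{\rm UCB}\le 2\log 2$ with $m=T$ [13, Theorem 5]. By the first result, any learner with sublinear worst-case regret against EXP3 is no-regret.

Our main tool shows that nearly constant losses can make UCB pull random arms, and that one missed loss hides all its later random choices. Set

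$$t_0=2\lceil T^{2/3}\rceil,\qquad \eta=3T^{-1/3}\sqrt{\log T}.$$

Let $\sigma$ be the first round after $t_0$ in which the learner does not observe $f_t(b_t)$, with $\sigma=\infty$ if there is none.

**Lemma 1.** *Let $\mathcal S=\{1,2\}$ and $\mathcal B=$ UCB. Fix $a\in[\eta,1-\eta]$, a round $s\in(t_0,T]$ and numbers $o_t\in\{0,1\}$. There is a random loss sequence with the following properties.*

*(i) All losses up to round $t_0$ equal $a$. For $t>t_0$ we have $|f_t(b_t)-a|\le\eta$, and the other arm has loss $o_t$. Moreover, $b_t=1$ for $t_0<t\le s$, and $b_t$ is uniform on $\{1,2\}$ for $t>s$.*

*(ii) For every learner with any budget, every $t>s$ and every $u<t$,*

$$\Big|\mathbb P[\sigma\le u,\ x_t\ne b_t]-\tfrac12\mathbb P[\sigma\le u]\Big|\le \frac1T.$$

*(iii) For a one-point learner, $\mathbb P[\sigma\le u]$ does not depend on the numbers $o_t$.*

The proof is in App. A. Part (ii) applies even to a learner that observes every loss except one. Manipulating UCB through its observations is a known way to make it perform badly [9, 11]. Here we make it perform well in a way that cannot be imitated.

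## 3 Lower bounds

### 3.1 Learning with a budget of second observations

**Theorem 1.** *Consider two arms with losses in $[0,1]$, and let $r\ge\sqrt T$. Every learner with budget $m$ and $R^*(\mathcal C)\le r$ satisfies*

$$R^{\rm UCB}(\mathcal C)\ \ge\ \frac{T-m}{2}-4r^{1/3}T^{2/3}.$$

*Conversely, for every $m$ there is a learner with budget $m$ such that*

$$R^*(\mathcal C)=\mathcal O(\sqrt{T\log T})\qquad\text{and}\qquad R^{\rm UCB}(\mathcal C)\le\frac{T-m}{2}+\mathcal O(\sqrt T).$$

The proof is in App. B. The upper bound comes from running (EXP3, UCB)-PROD until the budget is spent and then abandoning the benchmark. To leading order nothing better is possible, however the observations are scheduled. In particular, sublinear regret against both UCB and the best arm is achievable if and only if $m=T-o(T)$.

### 3.2 Learning with one-point feedback

For $m=0$, Theorem 1 gives the price of insisting on no regret. The next theorem, proved in App. C, gives the price of insisting on the benchmark, and a bound on any compromise.

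**Theorem 2.** *Consider two arms with losses in $[0,1]$, and a one-point learner $\mathcal C$.*

*(a) If $R^{\rm UCB}(\mathcal C)\le r$ with $r\ge\sqrt T$, then $R^*(\mathcal C)\ge T-7r^{1/3}T^{2/3}$.*

*(b) In all cases, $R^*(\mathcal C)+R^{\rm UCB}(\mathcal C)\ge T/4-\mathcal O(T^{2/3}\sqrt{\log T})$.*

Thus a learner that is always nearly as good as UCB has essentially the trivial worst-case regret $T$.

**Comparison with the Pareto frontier.** Lattimore [10] showed that regret $r$ against one of $K$ fixed arms forces regret $\Omega(\min\{T,KT/r\})$ against another. This leaves room for regret of order $\sqrt T$ against both. When the benchmark is UCB, no pair of sublinear rates is attainable.

**Comparison with CORRAL.** Agarwal et al. [1] proved a linear lower bound for combining two bandit algorithms. Their base algorithms are designed for the proof, and their master must choose among the base algorithms' suggestions. Our benchmark is the standard UCB rule and our learner is arbitrary.

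### 3.3 Finite precision and other index policies

Lemma 1 uses exponentially small perturbations and the exact form of the UCB index. With a third arm, a linear lower bound needs neither.

Call a benchmark *monotone* if it starts by pulling each arm once, and afterwards never pulls an arm when another arm has at most as many pulls and a strictly smaller empirical mean loss. This covers every rule that minimizes the empirical mean minus a bonus, provided that in each round the bonus is a common nonincreasing function of the number of pulls. Examples are UCB with any exploration rate, MOSS [2], and the greedy rule, which is the bandit version of follow-the-leader.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For three arms, every monotone benchmark $\mathcal B$ and every one-point learner, there is a loss sequence on which the learner has expected regret at least $cT$ against $\mathcal B$ or against a fixed arm. All losses in this sequence are multiples of $T^{-4}$.*

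The proof is in App. D, and the constant it gives is very small. The benchmark's choices are made to depend on two differences between cumulative losses. These are tested in alternation, and one wrong prediction hides fresh noise in both. Predicting $n$ consecutive tests then requires locating both differences to within about $1/n$, which has probability about $n^{-2}$. Since this is summable, runs of correct predictions have bounded expected length.

**Comparison with stateful policies.** Feige et al. [8] proved a lower bound of $\Omega(T/\log^{3/2}T)$ against three purpose-built policies with three states each. They also showed that sublinear regret is achievable against any fixed number of policies with a fixed number of states. Theorem 3 shows that their positive result does not extend to standard index policies. Our use of decoy losses follows theirs in spirit.

## 4 Conclusions

The bandit guarantee of [13] cannot be obtained with substantially less feedback. For two arms and real-valued losses, every round without a second observation costs a no-regret learner half a unit against UCB, to leading order. For three arms and one-point feedback, a linear cost persists with logarithmic precision and for all monotone benchmarks.

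Our sequences are not i.i.d., so there is no conflict with best-of-both-worlds algorithms. We leave open the cases of binary losses, of two arms with logarithmic precision, and of non-monotone benchmarks such as Thompson sampling.

## A Proof of Lemma 1

**Construction.** Let $\rho=T^{-4}$ and $n_0=t_0/2$. UCB alternates during the first $t_0$ rounds. In round $t_0+1$ both arms therefore have $n_0$ pulls and equal indices, and $b_{t_0+1}=1$.

Draw independent variables $Z_{t_0+2},\dots,Z_{T+1}$, where $Z_t$ is uniform on $(0,\rho^t)$ if $t\le s$ and on $(-\rho^t,\rho^t)$ otherwise. For $t>t_0$, the difference $J_{t+1}(2)-J_{t+1}(1)$ is a nonconstant affine function of $y_t=f_t(b_t)$. Define $y_t$ by

$$J_{t+1}(2)-J_{t+1}(1)=Z_{t+1},$$

and give the other arm loss $o_t$. Then $b_{t+1}=1$ exactly when $Z_{t+1}\ge0$, which proves the claims about $b_t$ in (i).

**Range of the losses.** Put $\Delta_t=(g_{t+1}-g_t)/\sqrt{n_0}$. In round $t>t_0$, the index of the unpulled arm moves by at most $\Delta_t$. The indices differ by at most $\rho^t$ before and after the round, so the index of the pulled arm moves by at most $\Delta_t+2\rho^t$. Both start at $a-g_{t_0+1}/\sqrt{n_0}$. Summing the movements gives

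$$|J_t(i)-a|\le g_{T+1}/\sqrt{n_0}+4\rho\qquad(t_0<t\le T+1).$$

Let $i=b_t$ and $n=N_t(i)$. Since $L_t(i)=nJ_t(i)+g_t\sqrt n$,

$$y_t=J_{t+1}(i)+n\big(J_{t+1}(i)-J_t(i)\big)+g_{t+1}\big(\sqrt{n+1}-\sqrt n\big)+(g_{t+1}-g_t)\sqrt n .$$

Using $n_0\le n\le t$ and $0\le g_{t+1}-g_t\le 1/t$, we obtain

$$|y_t-a|\le\frac{\frac32g_{T+1}+2}{\sqrt{n_0}}+6T\rho\le\eta .$$

This completes (i) and shows that all losses lie in $[0,1]$.

**Proof of (ii).** Fix $t>s$ and $v\in(t_0,t)$. Condition on the learner's random seed and on $b_1,\dots,b_{t-1}$. This fixes the counts $N_w(i)$ for $w\le t$. The vector $Z=(Z_{t_0+2},\dots,Z_t)$ is then uniform on a box $Q$. Side $w<t$ of this box has length $\rho^w$, and the last side is $(-\rho^t,\rho^t)$.

Let $i=b_v$. With the pulls held fixed, adding $z$ to $y_v$ alone adds $z/N_w(i)$ to $J_w(i)$ for all $v<w\le t$ and changes no other index. Choose $z$ so that $Z_t$ is negated. The resulting map is

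$$\Phi(Z)_w=\begin{cases}Z_w,&w\le v,\\ Z_w-2Z_t\,N_t(i)/N_w(i),&v<w\le t.\end{cases}$$

It is a linear involution, so it preserves Lebesgue measure and maps $Q'=Q\cap\Phi^{-1}(Q)$ onto itself. It shifts each coordinate $w<t$ by an amount that depends only on $Z_t$ and is at most $2T\rho^t$ in absolute value. Hence

$$\mathbb P[Z\notin Q']\le\sum_{w<t}2T\rho^{t-w}\le4T^{-3}.$$

For $Z\in Q'$, the loss sequences generated by $Z$ and $\Phi(Z)$ agree before round $t$, except at the entry $f_v(b_v)$. If $\sigma=v$ under one of them, the learner never reads that entry. It then has $\sigma=v$ under the other as well and chooses the same $x_t$, whereas $b_t$ is flipped. So $x_t\neq b_t$ on exactly half of the event $\{\sigma=v,\ Z\in Q'\}$, and

$$\big|\mathbb P[\sigma=v,\ x_t\ne b_t]-\tfrac12\mathbb P[\sigma=v]\big|\le2T^{-3}.$$

Removing the conditioning and summing over $v\le u$ proves (ii).

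**Proof of (iii).** Neither $y_t$ nor $b_t$ depends on the numbers $o_t$. A one-point learner sees none of these numbers before it chooses $x_\sigma$. ∎

## B Proof of Theorem 1

**Lower bound.** Let $a=(r/T)^{1/3}$. Since $a\ge T^{-1/6}$, both $\eta T$ and $t_0$ are $o(aT)$. If $T-m\le8aT$, the claimed bound is nonpositive and there is nothing to prove. Otherwise $a<1/8$ and

$$s=t_0+m+\lceil aT\rceil\le T.$$

Apply Lemma 1 with $o_t=0$ for $t\le s$ and $o_t=1$ for $t>s$.

Arm 2 is optimal in every round up to $s$. If $\sigma>s$, each pull of arm 2 in $(t_0,s]$ uses a second observation. The learner then pulls arm 1 at least $aT$ times in this interval, at an excess cost of at least $a-\eta\ge a/2$ each time. Therefore

$$a^3T=r\ge\mathbb P[\sigma>s]\,a^2T/2,$$

so $\mathbb P[\sigma\le s]\ge1-2a$.

Up to round $s$, the learner gains at most $(a+\eta)T$ over UCB. By Lemma 1(ii), in each later round it misses $b_t$ with probability at least $\frac12-a-\frac1T$. A miss costs at least $1-a-\eta$. Thus

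$$R^{\rm UCB}(\mathcal C)\ge(T-s)(1-a-\eta)\Big(\frac12-a-\frac1T\Big)-(a+\eta)T\ge\frac{T-m}2-3aT-o(aT).$$

Since $aT=r^{1/3}T^{2/3}$, the claim follows.

**Upper bound.** Run (EXP3, UCB)-PROD, tuned for horizon $T$, for $m$ rounds, and then run a fresh copy of EXP3. The two published bounds give $R^*=\mathcal O(\sqrt{T\log T})$.

The regret against UCB in the first part is at most $2\log2$. In the second part, some fixed arm agrees with UCB in at least half of the rounds, so its loss exceeds that of UCB by at most $(T-m)/2$. EXP3 has regret $\mathcal O(\sqrt T)$ against this arm. ∎

## C Proof of Theorem 2

In each part we apply Lemma 1 twice, with $o_t\equiv1$ and with $o_t\equiv0$. By (iii), $\sigma$ has the same law in both cases. When $o_t\equiv1$, the learner's regret against UCB is nonnegative in every round.

**Part (a).** Let $\varepsilon=(r/T)^{1/3}\ge T^{-1/6}$. We may assume $\varepsilon<1/7$. Take $a=1-\varepsilon$ and $s=\lfloor(1-\varepsilon)T\rfloor$. With $o_t\equiv1$, a miss costs at least $\varepsilon/2$, so (ii) gives

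$$\varepsilon^3T=r\ge\frac{\varepsilon^2T}{4}\,\mathbb P[\sigma\le s]-1.$$

Hence $\mathbb P[\sigma\le s]\le4\varepsilon+o(\varepsilon)$. With $o_t\equiv0$, arm 2 has zero loss in $(t_0,s]$, and on the event $\sigma>s$ the learner pulls arm 1 throughout this interval. Thus

$$R^*(\mathcal C)\ge(1-\varepsilon-\eta)(s-t_0)\,\mathbb P[\sigma>s]\ge(1-7\varepsilon)T.$$

**Part (b).** Take $a=1/2$ and $s=t_0+1$, and write $p_t=\mathbb P[\sigma<t]$. With $o_t\equiv1$, (ii) gives

$$R^{\rm UCB}(\mathcal C)\ge\frac14\sum_{t>s}p_t-\mathcal O(\eta T).$$

With $o_t\equiv0$, only arm $b_t$ has nonzero loss in a round $t>s$. By (ii), the learner pulls it with probability at least $1-p_{t+1}+p_t/2-1/T$. Arm 2 equals $b_t$ with probability $1/2$. Since $\sum_t(p_{t+1}-p_t)\le1$,

$$R^*(\mathcal C)\ge\frac14\sum_{t>s}(1-p_t)-\mathcal O(\eta T).$$

Adding the two bounds proves the claim. ∎

## D Proof of Theorem 3

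We first use real-valued losses and round them in the last step. The arms are labeled $0,1,2$. A *noise variable* is uniform on $[-\frac12,\frac12]$, and all noise variables are independent.

### D.1 The loss sequence

Rounds $3p-2,3p-1,3p$ form *pass* $p$. An entry in pass $p$ has *mark* $v$ if its loss is

$$\beta_p+\theta v,\qquad\text{where}\quad\beta_p=\frac14+\frac{2p-1}{8T},\quad\theta=\frac1{1000T}.$$

All marks will satisfy $|v|\le31$, so marked losses lie in $[0,\frac12]$. Let $X(i)$ be the sum of the marks that the benchmark has received from arm $i$.

**Lemma 2.** *As long as it receives only marked entries, a monotone benchmark pulls each arm once per pass. From pass 2 on, it pulls them in increasing order of their values $X(i)$ at the start of the pass, provided these are distinct.*

*Proof.* We use induction on the rounds. An arm pulled once in each of the first $p$ passes has empirical mean

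$$\frac14+\frac p{8T}+\frac{\theta X(i)}p,\qquad\text{and}\quad\Big|\frac{\theta X(i)}p\Big|<\frac1{16T}.$$

Within a pass, an arm not yet pulled therefore has fewer pulls and a smaller mean than an arm already pulled. The arms not yet pulled have equal counts, and their means are ordered by $X$. ∎

**The opening.** Let $M=\lceil\kappa T\rceil$, where $\kappa>0$ is a small absolute constant chosen below.

- In all three rounds of pass 1, arm $i$ has mark $10i$.
- In passes $2,\dots,M+1$, the $(i+1)$-th round gives arm $i$ the mark $u/M$ for a fresh noise variable $u$. The other two arms have loss $0$.
- In all three rounds of pass $M+2$, arms $0,1,2$ have marks $0,-10,-10$.

By Lemma 2, the benchmark uses the order $0,1,2$ in passes $2,\dots,M+2$. Afterwards $X(1)-X(0)=d_1$ and $X(2)-X(0)=10+d_2$, where $|d_1|,|d_2|\le1$.

**The blocks.** The remaining rounds form $B$ blocks of six, and any leftover rounds have zero losses. For small $\kappa$ we have $B\ge T/7$. Odd blocks have $(j,k)=(1,2)$ and even blocks have $(j,k)=(2,1)$. At the start of each block, define $d=(d_1,d_2)$ by

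$$X(j)-X(0)=d_j,\qquad X(k)-X(0)=10+d_k.$$

We maintain the invariant $|d_j|\le4$ and $|d_k|\le3$. We call $d_j$ the *tested value* of the block. It is almost surely nonzero, and its sign selects the *true script* in the table below. Each cell lists an arm and its mark, and the $u_i^\pm$ are six fresh noise variables.

| Round | Script $+$ | Script $-$ |
|---|---|---|
| 1 | $(0,\ -10)$ | $(j,\ 30)$ |
| 2 | $(j,\ 0)$ | $(0,\ 20)$ |
| 3 | $(k,\ 0)$ | $(k,\ 0)$ |
| 4 | $(0,\ 10+u_0^+)$ | $(k,\ -10+u_k^-)$ |
| 5 | $(j,\ 8+u_j^+)$ | $(0,\ -20+u_0^-)$ |
| 6 | $(k,\ -10+u_k^+)$ | $(j,\ -18+u_j^-)$ |

In rounds 1–5 the entries of *both* scripts are placed in the loss sequence. They do not conflict. In round 6 only the entry of the true script is placed. All other entries equal $1$.

The benchmark follows the true script. Indeed, by Lemma 2 its order in the first pass is $0,j,k$ if $d_j>0$, and $j,0,k$ otherwise. After this pass, measured from the value of $X(0)$ at the start of the block, $(X(0),X(j),X(k))$ equals

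$$(-10,\ d_j,\ 10+d_k)\qquad\text{or}\qquad(20,\ 30+d_j,\ 10+d_k),$$

respectively. This gives the orders $0,j,k$ and $k,0,j$ for the second pass.

Write $u_i$ for the noise variables of the true script. The next block starts with

$$d_j'=d_j-2\,\mathrm{sgn}(d_j)+u_j-u_0,\qquad d_k'=d_k+u_k-u_0. \tag{1}$$

Thus $|d_j'|\le3$ and $|d_k'|\le4$. Since $j$ and $k$ exchange roles, the invariant is preserved.

### D.2 Runs of correct guesses are short

We extract two guesses of the true sign from the learner's pulls in a block.

- The *final guess* is $+$ if the learner follows script $+$ in round 6, and $-$ otherwise. If it is wrong, the learner suffers loss $1$ in that round, at least $1/2$ more than the benchmark.
- The *majority guess* is $+$ if the learner follows script $+$ in at least two of rounds 4–6, and $-$ otherwise. If it is wrong, we call the block a *slip*. The scripts use different arms in each of these rounds, so in a slip at least two noise variables of the true script go unobserved.

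**Lemma 3.** *At the start of a block, condition on information $\mathcal G$ that depends only on the learner's seed and the earlier noise, and that includes the seed and the learner's history. Suppose that $d$ has conditional density at most $\mu$ on $\mathbb R^2$. Then for either guess, every $n\ge1$ and every $\varepsilon\in(0,\frac12]$, the conditional probability that the guess is correct in each of the next $n$ blocks is at most*

$$4\mu\varepsilon^2+3e^{-\varepsilon n/2304}.$$

*Proof.* Let $E$ be the event that each of the two coordinates has a tested value in $(-\varepsilon,\varepsilon)$ during these $n$ blocks.

We first bound the probability that $E$ fails. By (1), successive tested values of one coordinate satisfy $z'=y+W$. Here $y=z-2\,\mathrm{sgn}(z)\in[-2,2]$, and $W$ is independent of the past and distributed as a sum of four noise variables. The density of $W$ is symmetric and unimodal, and equals $(2-w)^3/6$ on $[1,2]$. It therefore gives mass at least $1/24$ to each of $[0,1]$ and $[1,2]$, and it is at least $1/48$ on $[-\frac32,\frac32]$.

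For $y\in[0,2]$, the interval $[1-y,3-y]$ contains $[0,1]$ or $[1,2]$. By symmetry, $|z'|\in[1,3]$ with probability at least $1/24$ from every state. In that case the next value of $y$ lies in $[-1,1]$, so the following tested value lies in $(-\varepsilon,\varepsilon)$ with probability at least $\varepsilon/24$. Each coordinate has at least $n/4-2$ disjoint pairs of transitions within the $n$ blocks. Hence

$$\mathbb P[E^c\mid\mathcal G]\le2e^{-(n/4-2)\varepsilon/576}\le3e^{-\varepsilon n/2304}.$$

Now condition also on all future noise variables of both scripts, which does not change the law of $d$. The losses in rounds 1–5 of a block do not depend on its true sign, so neither do the learner's six pulls. Simulate the learner, always filling in round 6 according to the script it has guessed. This produces signs $\xi_1,\dots,\xi_n$ that do not depend on $d$. By induction, all $n$ actual guesses are correct exactly when the true signs are $\xi_1,\dots,\xi_n$.

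Along this sign sequence, (1) expresses each tested value as $d_1+w$ or $d_2+w$, where $w$ does not depend on the initial $d$. The set of $d$ for which all guesses are correct is thus a product $I_1\times I_2$ of intervals, each an intersection of half-lines. If $E$ also holds, then each $d_i$ is within $\varepsilon$ of a finite endpoint of $I_i$. Such points form a set of area at most $4\varepsilon^2$, which has probability at most $4\mu\varepsilon^2$. ∎

**After a slip we may take $\mu=1$.** Let $\mathcal G$ consist of the seed, the learner's history, and all noise drawn so far except the first two unobserved noise variables of the true script in the slip. Given the seed and the noise of earlier rounds, the true script is fixed, and the learner's pulls depend only on entries it has read. The two omitted variables therefore remain independent and uniform given $\mathcal G$. The map from any two of $u_0,u_1,u_2$ to $(u_1-u_0,u_2-u_0)$, with the third held fixed, has determinant $\pm1$. By (1), the new $d$ has conditional density at most $1$.

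With $\mu=1$ and $\varepsilon=n^{-2/3}/2$, the bound of Lemma 3 is summable in $n$. Fix an integer

$$\Lambda\ge1+\sum_{n\ge1}\Big(n^{-4/3}+3e^{-n^{1/3}/4608}\Big).$$

To define waiting times, continue the recursion (1) forever and let the learner pull arm 0 after block $B$. We have shown the following.

$(\ast)$ *Given a slip and the history of earlier slips, the expected number of blocks until the next slip is at most $\Lambda$. The same holds for the number of blocks until the next wrong final guess.*

### D.3 The regret bound

Let $H$ be the event that, during passes $2,\dots,M+1$, the learner misses marked entries of at least two different arms.

**Case 1: $\mathbb P[H]<1/4$.** Replace all losses after pass $M+1$ by zero, and let $S=\sum_{p=2}^{M+1}\beta_p\ge M/4$. Outside $H$, the learner pays for all marked entries of two arms in these passes, a total of at least $2S-1$. Arm 0 has total loss at most $S+2$. The expected regret against arm 0 is therefore at least

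$$\tfrac34(2S-1)-S-2\ge\kappa T/8-3.$$

**Case 2: $\mathbb P[H]\ge1/4$.** On $H$, define $\mathcal G$ at the end of the opening as above, omitting the first missed noise variable of each of two arms. These variables enter $d$ with the factor $1/M$, so Lemma 3 applies with $\mu=M^2$. Take $\varepsilon=1/(8M)$ and $n=\lfloor B/2\rfloor$. Given $H$, the probability of no slip in the first $n$ blocks is at most

$$\frac1{16}+3e^{-n/(18432M)}\le\frac12,$$

provided $\kappa$ is small enough. So the first slip occurs by block $B/2$ with probability at least $1/8$.

Let $q=\lfloor B/(8\Lambda)\rfloor$. By $(\ast)$ and Markov's inequality, $q$ further slips then occur within $B/4$ blocks with conditional probability at least $1/2$. The expected number of slips in the first $3B/4$ blocks is thus at least $q/16$.

By $(\ast)$ again, each slip is followed within $2\Lambda$ blocks by a wrong final guess with probability at least $1/2$. Each wrong final guess is counted for at most $2\Lambda$ slips, and $2\Lambda\le B/4$ for large $T$. Hence the $B$ blocks contain at least $q/(64\Lambda)$ wrong final guesses in expectation. Their expected cost relative to the benchmark is at least

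$$\frac q{128\Lambda}\ge c_1T,\qquad c_1=10^{-4}\Lambda^{-2}.$$

In the other rounds of the blocks the learner gains at most $62\theta T<1$ in total, and in the opening it gains at most $3M+6$. The constant $c_1$ does not depend on $\kappa$, so we may also require $\kappa\le c_1/6$. The expected regret against $\mathcal B$ is then at least $c_1T/2-\mathcal O(1)$.

### D.4 Rounding

Round every loss down to a multiple of $T^{-4}$. Given a learner $\mathcal C$, apply D.3 to the learner that rounds its observations in this way and passes them to $\mathcal C$. Its pulls on the original sequence are those of $\mathcal C$ on the rounded one.

Rounding changes each mark by at most $1000T^{-3}$ and each $X(i)$ by at most $1000T^{-2}$. Every comparison other than a test has a margin of at least $3$. So, by Lemma 2, the benchmark follows the same scripts unless some tested value has absolute value at most $2000T^{-2}$. The first tested value has density at most $M\le T$, and by (1) every later one has density at most $1$. The exceptional event therefore has probability at most $8000/T$.

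Both regret bounds in D.3 thus change by only $\mathcal O(1)$. They hold on average over the random sequence, so in either case some fixed rounded sequence attains the bound. Taking $c=\kappa/10$ completes the proof. ∎
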